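# Robust tests and posterior contraction in Gaussian models with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, separated Hellinger balls can always be tested with exponentially small errors. For a single Gaussian vector with unknown covariance, the available tests require eigenvalue bounds or brackets. We study what happens without them when the covariance ranges over the cone generated by the matrices $aa^T$, for $a$ in an arbitrary set $\mathcal A$. Let $\omega$ be one plus the largest squared Gaussian width of a normalized linear image of $\mathcal A$. Under every linear design, two Bhattacharyya balls of radius $r\ge1$ can be tested with errors $e^{-r}$ once the covariances at their centers are at distance $K\omega r$, with $K$ universal. Conversely, for every $\mathcal A$ with large $\omega$, some design and some radius require a separation of order $r\omega/\log\omega$. For stationary random fields of fixed dimension, observed on any subset of a box of side $N$, we have $\omega\lesssim\log N$. This factor cannot be reduced even for a fully observed square. We deduce a posterior contraction theorem based on metric entropy and an oracle inequality for covariance selection, both at the cost of the factor $\omega$.

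## 1. Introduction

Consider one observation $y\in\mathbb R^n$ from the model
$$
y\sim \mathrm N_n(\mu,\Sigma),\qquad \Sigma=\sum_j c_j\,a_ja_j^T,\qquad c_j\ge0,\quad a_j\in\mathcal A, \tag{1}
$$
where the sum is finite and $\mathcal A\subset\mathbb R^n$ is a known set of *atoms*. A finite $\mathcal A$ gives a variance component model with an arbitrary design. Sinusoidal atoms give all stationary time series and random fields, with any pattern of missing data. The choice $\mathcal A=\mathbb R^n$ gives all Gaussian laws. The class of models (1) is closed under linear observation, since $Ty$ follows (1) with atoms $T\mathcal A$.

The contraction theory of Ghosal et al. (2000) and Ghosal and van der Vaart (2007) rests on tests between the truth and a ball of alternatives. For independent observations, Le Cam (1973, 1986) and Birgé (1984) supply such tests without any condition. Jeong (2025) constructs $L_2$ tests for $\Sigma=\sigma^2I_n$ with unknown $\sigma$, and suggests time series as a further target.

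Under dependence, the known results restrict the eigenvalues. The time series test of Ghosal and van der Vaart (2007, Lemma 7), derived from Birgé (1983), needs spectral densities bounded above and below and uses supremum-norm neighborhoods. Those authors ask whether $L_2$ neighborhoods would do. Rousseau et al. (2012) allow long memory, using upper brackets and priors on bounded sets. Ning et al. (2020) and Jeong and Ghosal (2021) use pieces small enough to control likelihood ratios.

The difficulty is that a large eigenvalue contributes only its logarithm to the Bhattacharyya distance, yet shifts a quadratic statistic by its full size. A small ball therefore contains laws that defeat the likelihood ratio test. Whether another test succeeds depends on the directions in which these eigenvalues can point.

This paper shows that one geometric index $\omega$ of $\mathcal A$ decides the question, up to a factor $\log\omega$, in the worst case over linear designs. No bound on the eigenvalues, mixing condition or smoothness is assumed. Section 2 gives the tests, the lower bounds and the contraction theorem. Section 3 treats incomplete spatial data and robust covariance selection, and Section 4 discusses limitations.

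## 2. Main results

Let $\mathcal K=\mathcal K(\mathcal A)$ be the set of positive definite matrices of the form (1), and write $\theta=(\mu,\Sigma)$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c,C>0$ are universal constants that may change between occurrences.

Let $\lambda_1(\Sigma,\Sigma')\ge\lambda_2(\Sigma,\Sigma')\ge\cdots$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The Bhattacharyya distance $B(\theta,\theta')=-\log\int\sqrt{p_\theta p_{\theta'}}$ equals
$$
\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')+B(\Sigma,\Sigma'),
$$
where
$$
B(\Sigma,\Sigma')=\tfrac12\sum_j\log\cosh(\tfrac12\log\lambda_j)\asymp\sum_j\min\{|\log\lambda_j|,\log^2\lambda_j\}. \tag{2}
$$
The square root of (2) is a metric (Sra, 2016, Theorem 3.1 of the arXiv version). We consider the balls
$$
\mathcal B(\theta_1,r)=\{\theta\in\mathbb R^n\times\mathcal K:B(\theta,\theta_1)\le r\}.
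$$

The Gaussian width of a set $\mathcal E$ is $w(\mathcal E)=\mathbb E\sup_{h\in\mathcal E}\langle h,z\rangle$, with $z$ standard normal. For a linear map $T$ on $\mathbb R^n$, put
$$
\mathcal U(T)=\{\pm Ta/\|Ta\|:a\in\mathcal A,\ Ta\ne0\},\qquad \omega=\omega(\mathcal A)=1+\sup_T w(\mathcal U(T))^2 .
$$
Then $\omega(T\mathcal A)\le\omega(\mathcal A)\le n+1$. Let $\mathcal H(T)$ be the closed convex hull of $\mathcal U(T)\cup\{0\}$, which also has width at most $\sqrt\omega$.

We use two standard facts (Vershynin, 2018, Chapters 5 and 7).

* *Sudakov's inequality.* An $\epsilon$-separated subset of $\mathcal E$ has at most $\exp\{Cw(\mathcal E)^2/\epsilon^2\}$ points. Hence $\mathcal E$ has an $\epsilon$-net of that size.
* *Gaussian comparison and concentration.* Suppose $g$ is centered Gaussian with covariance at most $v^2I$, and $\mathcal E$ lies in the ball of radius $\rho$. Then $\sup_{h\in\mathcal E}\langle h,g\rangle\le v\{w(\mathcal E)+\rho\sqrt{2t}\}$ with probability at least $1-e^{-t}$. For standard normal $g$, the corresponding lower deviation bound also holds.

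The first step shows that a short list of rescalings controls all large eigenvalues. The determinant potential in its proof is familiar from matrix scaling; compare Forster (2002).

**Lemma 1 (Rescaling).** *Let $R$ be an $m\times n$ matrix and $s\ge1$ an integer. There is a set $\mathcal L$ of at most $e^{C\omega s}$ matrices $L$, each with $\|L\|\le1$, $\det L\ge2^{-s}$ and $\operatorname{rank}(I-L)\le s$, having the following property. If $\Sigma\in\mathcal K$, $\alpha>0$ and $\log\det(I+R\Sigma R^T/\alpha)\le s/2$, then some $L\in\mathcal L$ satisfies*
$$
\operatorname{tr}(LR\Sigma R^TL^T)\le8\alpha s .
$$

*Proof.* Build a tree of depth $s$ with root $I_m$. The children of $L$ are the matrices $(I-\frac12bb^T)L$, where $b$ runs over a $1/4$-net of $\mathcal U(LR)$ with at most $e^{C\omega}$ points. Let $\mathcal L$ consist of all nodes. The bounds on its size and on its elements are immediate.

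At a node $L$, write $A=LR\Sigma R^TL^T=\sum_jx_jx_j^T$, where each $x_j$ is a multiple of an element of $\mathcal U(LR)$. Put $H=(I+A/\alpha)^{-1}$ and $\Phi=\log\det(I+A/\alpha)$. Since $u/(1+u)\le\log(1+u)$,
$$
\sum_jx_j^THx_j=\operatorname{tr}(AH)\le\alpha\Phi .
$$
Suppose that $\Phi\le s/2$ and $\operatorname{tr}A>8\alpha s$. Then $x_j^THx_j<\|x_j\|^2/16$ for some $j$. As $H\preceq I$, a net point $b$ within $1/4$ of $x_j/\|x_j\|$ satisfies $b^THb\le1/4$.

Because $(I-\frac12bb^T)^{-2}=I+3bb^T$, moving to the corresponding child multiplies $e^\Phi$ by $(1+3b^THb)/4\le7/16$. Thus $\Phi$ decreases by more than $1/2$. Since $\Phi\ge0$, the descent from the root stops in fewer than $s$ steps. ∎

**Theorem 1 (Local test).** *There is a universal constant $K$ with the following property. Let $r\ge1$, and let $\theta_i=(\mu_i,\Sigma_i)$, $i=0,1$, have arbitrary means and positive definite covariances, not necessarily in $\mathcal K$. If $B(\Sigma_0,\Sigma_1)\ge K\omega r$, there is a test $\varphi\in\{0,1\}$ such that*
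$$
\sup_{\theta\in\mathcal B(\theta_0,r)}\mathbb E_\theta\varphi\le e^{-r},\qquad \sup_{\theta\in\mathcal B(\theta_1,r)}\mathbb E_\theta(1-\varphi)\le e^{-r}. \tag{3}
$$

*Proof.* We first decompose the observation under $\theta\in\mathcal B(\theta_i,r)$. Write $\Sigma=XX^T$, where the columns of $X$ are multiples of atoms, and $y=\mu+X\xi$ with $\xi$ standard normal. The mean term of $B$ gives
$$
\mu-\mu_i=X\xi_0+\Sigma_i^{1/2}\eta,\qquad\|\xi_0\|^2+\|\eta\|^2\le4r, \tag{4}
$$
on taking $(\xi_0,\eta)=(X^Th,\Sigma_i^{1/2}h)$ with $h=(\Sigma+\Sigma_i)^{-1}(\mu-\mu_i)$.

The squared singular values of $\Sigma_i^{-1/2}X$ are $\lambda_j=\lambda_j(\Sigma,\Sigma_i)$. Let $P_+$ project onto the right singular vectors with $\lambda_j\ge2$. By (2), $\operatorname{rank}P_+\le Cr$. We have
$$
y=\mu_i+g+X\zeta,\qquad g=\Sigma_i^{1/2}\eta+X(I-P_+)\xi,\qquad\zeta=\xi_0+P_+\xi .
$$
Here $\|\zeta\|^2\le Cr$ with probability at least $1-e^{-r}/4$. The covariance $\Gamma$ of $\Sigma_i^{-1/2}g$ has eigenvalues $\lambda_j1\{\lambda_j<2\}$, so (2) gives
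$$
\Sigma_i^{-1/2}g\sim\mathrm N(\eta,\Gamma),\qquad\Gamma\preceq2I,\qquad\|\Gamma-I\|_F^2\le Cr. \tag{5}
$$

Two further bounds are needed. By the Cauchy–Schwarz inequality, every linear map $T$ satisfies
$$
TX\zeta\in\|\zeta\|\,\{\operatorname{tr}(T\Sigma T^T)\}^{1/2}\,\mathcal H(T). \tag{6}
$$
Next, suppose that $R\Sigma_iR^T\preceq I$ and $\alpha\ge1$. Split $\Sigma=X(I-P_+)X^T+XP_+X^T$, and use $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$. This gives
$$
\log\det(I+R\Sigma R^T/\alpha)\le\frac{2\operatorname{tr}(R\Sigma_iR^T)}{\alpha}+\sum_{\lambda_j\ge2}\log(1+\lambda_j)\le\frac{2\operatorname{tr}(R\Sigma_iR^T)}{\alpha}+Cr. \tag{7}
$$

Invertible linear maps preserve $B$ and $\omega$, so we may assume $\Sigma_0+\Sigma_1=I$. Put $D=\Sigma_1-\Sigma_0$ and $S=\operatorname{tr}D^2$. Then $\|D\|\le1$, and the eigenvalues of $D$ are $\tanh\{\frac12\log\lambda_j(\Sigma_1,\Sigma_0)\}$. We distinguish two cases, using a large universal constant $K_1$.

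*Case 1: $S\ge K_1\omega r$.* Apply Lemma 1 with $R=D$, $\alpha=S/r$ and $s=\lceil Cr\rceil$, as (7) permits. For every $\theta$ in either ball, some $L\in\mathcal L$ has $\operatorname{tr}(LD\Sigma DL^T)\le CS$. Write $DX\zeta=LDX\zeta+(I-L)DX\zeta$. On the event $\|\zeta\|^2\le Cr$, (6) gives
$$
DX\zeta\in\mathcal C_L:=C\sqrt{rS}\,\mathcal H(LD)+\operatorname{range}(I-L).
$$

For $L,L'\in\mathcal L$, define
$$
\mathcal W_{L,L'}=\{h\in\mathcal C_L+\mathcal C_{L'}+\mathbb R\,D(\mu_1-\mu_0):\|h\|\le4\sqrt S\},
$$
and let $\mathcal W$ be the union of these symmetric sets. Let $F$ be spanned by the ranges of $I-L$ and $I-L'$ and by $D(\mu_1-\mu_0)$. The projection of $\mathcal W_{L,L'}$ onto $F$ has width at most $4\sqrt{S(2s+1)}$. Its projection onto $F^\perp$ lies in the projection of $C\sqrt{rS}\{\mathcal H(LD)+\mathcal H(L'D)\}$. Hence $w(\mathcal W_{L,L'})\le C\sqrt{\omega rS}$.

By (5), $g$ has mean of norm at most $2\sqrt r$ and covariance at most $2I$. Its covariance is within $C\sqrt r$ of $\Sigma_i$ in Frobenius norm. Each of the following therefore holds with probability at least $1-e^{-r}/4$:
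$$
\|Dg\|\le\sqrt{2S}+C\sqrt r,\qquad|g^TDg-\operatorname{tr}(D\Sigma_i)|\le C(\sqrt{rS}+r),\qquad\sup_{h\in\mathcal W}|\langle h,g\rangle|\le C\sqrt{\omega rS}.
$$
The second bound uses the Hanson–Wright inequality. The third uses concentration with $t=C\omega r$ and a union bound over $\mathcal L^2$.

For $K_1$ large, these bounds place $g$ in
$$
\mathcal G_i=\Big\{g:\|Dg\|\le2\sqrt S,\ \ |g^TDg-\operatorname{tr}(D\Sigma_i)|\le S/4,\ \ \sup_{h\in\mathcal W}|\langle h,g\rangle|\le S/8\Big\}.
$$
Thus, with probability at least $1-e^{-r}$, the observation lies in the $\sigma$-compact set
$$
\mathcal Y_i=\Big\{\mu_i+g+v:g\in\mathcal G_i,\ Dv\in\textstyle\bigcup_L\mathcal C_L\Big\}.
$$

The sets $\mathcal Y_0$ and $\mathcal Y_1$ are disjoint. Indeed, if $\mu_0+g_0+v_0=\mu_1+g_1+v_1$, then $h=D(g_0-g_1)$ belongs to $\mathcal W$. It follows that
$$
|g_0^TDg_0-g_1^TDg_1|=|\langle h,g_0+g_1\rangle|\le S/4 .
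$$
But $\operatorname{tr}(D\Sigma_1)-\operatorname{tr}(D\Sigma_0)=S$ forces this difference to be at least $S/2$. Take $\varphi=1\{y\in\mathcal Y_1\}$.

*Case 2: $S<K_1\omega r$.* Constants may now depend on $K_1$. Put $\ell_j=\lambda_j(\Sigma_1,\Sigma_0)$. By (2),
$$
B(\Sigma_0,\Sigma_1)\le CS+\tfrac14\sum_j(|\log\ell_j|-\log4)_+ .
$$
After exchanging the hypotheses if necessary, we have $\sum_{j\le m}\log\ell_j\ge(K-C)\omega r$, where $m$ is the number of $\ell_j>4$. Note that $m\le3S\le C\omega r$.

Choose $R$ with $R\Sigma_0R^T=I_m$ and $R\Sigma_1R^T=\operatorname{diag}(\ell_1,\dots,\ell_m)$, and put $x=R(y-\mu_0)$. Apply Lemma 1 with $\alpha=\omega$ and $s=\lceil Cr\rceil$, again using (7). For $\theta\in\mathcal B(\theta_0,r)$, some $L\in\mathcal L$ has $\operatorname{tr}(LR\Sigma R^TL^T)\le C\omega r$. By (5) and (6), with probability at least $1-e^{-r}$,
$$
\|LRg\|\le C\sqrt{\omega r},\qquad LRX\zeta\in Cr\sqrt\omega\,\mathcal H(LR).
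$$
The last set has width at most $C\omega r$. By Sudakov's inequality it has a $\sqrt{\omega r}$-net with at most $e^{C\omega r}$ points. Let $\varphi=0$ exactly when $\|Lx-b\|\le C\sqrt{\omega r}$ for some $L\in\mathcal L$ and some point $b$ of the corresponding net. The type I error is at most $e^{-r}$.

Now let $\theta\in\mathcal B(\theta_1,r)$ and $A=R\Sigma R^T$. By the Courant–Fischer theorem, $\lambda_j(R\Sigma_1R^T,A)\le\lambda_j(\Sigma_1,\Sigma)$ for $j\le m$. Hence (2) gives
$$
\log\det A\ge\sum_{j\le m}\log\ell_j-m-Cr\ge(K-C)\omega r .
$$
Whatever the mean of $x$,
$$
\mathbb E_\theta e^{-\|Lx-b\|^2/2}\le\det(I+LAL^T)^{-1/2}\le2^s(\det A)^{-1/2}.
$$
Markov's inequality and a union bound over $(L,b)$ bound the type II error by $e^{(C-K/2)\omega r}$. This is at most $e^{-r}$ for $K$ large. ∎

The disjointness argument in Case 1 is modeled on resilience arguments in robust statistics (Steinhardt et al., 2018). Here the role of the outliers is played by the directions that the atoms allow. Even two points at distance $B$ cannot be tested with both errors below $e^{-2B}/4$, so only the factor $\omega$ is in question. In common models it is logarithmic.

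**Example 1 (Variance components).** If $\mathcal A$ has $N$ elements, then $\omega\le1+2\log(2N)$, however collinear the atoms are.

**Example 2 (Stationary fields).** Consider all $p$-variate stationary covariances on the box $\{0,\dots,N-1\}^d$ that come from fields on $\mathbb Z^d$. By the spectral representation and Carathéodory's theorem, they have the form (1) with atoms
$$
a_t=\operatorname{Re}(\alpha e^{i\langle\nu,t\rangle}),\qquad\alpha\in\mathbb C^p,\quad\nu\in[-\pi,\pi]^d .
$$
We claim that
$$
\omega\le C\{p+d\log(2dN)\}. \tag{8}
$$
The same bound then holds for any subset of the sites and any linear functionals of the field.

We use the tensor-power method of Barvinok (2002). The tensor $(Ta)^{\otimes k}$ is homogeneous of degree $k$ in $(\alpha,\bar\alpha)$. It is also a trigonometric polynomial of degree less than $kN$ in each coordinate of $\nu$. These tensors therefore span a complex space $V$ of symmetric tensors with
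$$
\dim V\le\binom{k+2p-1}{k}(2kN)^d .
$$
For a standard complex Gaussian vector $\gamma$,
$$
\mathbb E\sup_{u\in\mathcal U(T)}|u^T\gamma|^{2k}\le\mathbb E\|P_V\gamma^{\otimes k}\|^2=k!\dim V .
$$
Thus $w(\mathcal U(T))^2\le2k(\dim V)^{1/k}$. For $k=\lceil p+d\log(2dN)\rceil$ we have $\dim V\le(8e^2)^k$, which proves (8).

We turn to lower bounds, which all use one calculation. Let $m\ge2$ and $\tau\ge v\ge2$. Compare $\mathrm N(0,vI_m)$ with the mixture of $\mathrm N(0,I_m+\tau uu^T)$ over uniformly distributed unit vectors $u$. Both laws are rotation invariant, so $\|y\|^2$ is sufficient. Its two laws are those of $v\chi^2_m$ and $\chi^2_{m-1}+(1+\tau)\chi^2_1$.

On $[vm,vm+v\sqrt m]$, the first density is at least $c/(v\sqrt m)$. Conditioning on $\chi^2_{m-1}\le3m/2$ shows that the second is at least $c(\tau vm)^{-1/2}e^{-vm/\tau}$. Every test between the two laws therefore has
$$
\text{sum of errors}\ \ge c\sqrt{v/\tau}\,e^{-vm/\tau}. \tag{9}
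$$

**Theorem 2 (Converse).** *For every $\mathcal A$ with $\omega$ larger than a universal constant, there are a linear map $T$, a radius $r\ge1$ and $\Sigma_0,\Sigma_1\in\mathcal K(T\mathcal A)$ such that*
$$
B(\Sigma_0,\Sigma_1)\ge c\,r\,\omega/\log\omega ,
$$
*and no test satisfies (3) in the model with atoms $T\mathcal A$ and $\mu_0=\mu_1=0$.*

*Proof.* We find a linear image of $\mathcal A$ that approximates almost every direction to polynomial precision, and then apply (9).

*Step 1: a large separated set.* Choose $T_*$ with $w:=w(\mathcal U(T_*))\ge\sqrt{\omega/2}$. Let $G$ be a standard Gaussian matrix with $m_0=\lfloor c\omega\rfloor$ rows. The Chevet–Gordon inequalities (Gordon, 1985) give
$$
\mathbb E\sup_{b\in\mathcal U(T_*)}\|Gb\|\le w+\sqrt{m_0},\qquad\mathbb E\inf_{\|u\|=1}\sup_{b\in\mathcal U(T_*)}\langle u,Gb\rangle\ge w-\sqrt{m_0}.
$$
Both quantities under the expectations are $1$-Lipschitz in $G$. As in the Dvoretzky–Milman theorem, for small $c$ some $G$ makes $\mathcal U(GT_*)$ a $1/8$-net of the unit sphere of $\mathbb R^{m_0}$. This net contains a $1/4$-separated set $\mathcal E$ with $\log|\mathcal E|\ge c'\omega$.

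*Step 2: successive corrections.* Let $G_0,G_1,\dots$ be independent standard Gaussian $m\times m_0$ matrices, and put $T_i=\sum_{j<i}2^{-j}G_j$. Let $W=4C_0\sqrt m$, with $C_0$ specified below. For a fixed unit vector $u\in\mathbb R^m$, define
$$
\mathcal E_i=\{b\in\mathcal E:\|Wu-T_ib\|\le2^{-i}W\},
$$
so that $\mathcal E_0=\mathcal E$. We claim that, given $G_0,\dots,G_{i-1}$ and provided $|\mathcal E_i|\ge e^{C_1m}$,
$$
|\mathcal E_{i+1}|\ge e^{-C_1m}|\mathcal E_i|\quad\text{with probability at least }1-2e^{-m}. \tag{10}
$$

By a volume bound, for at least a fraction $9^{-m}$ of the points $b\in\mathcal E_i$, the residual $2^i(Wu-T_ib)$ is within $W/4$ of one vector $x$ with $\|x\|\le W$. Divide these points into groups of size $\lceil e^{CW^2}\rceil$, discarding the remainder. By Sudakov's inequality, each group has width at least $W$.

A singleton has width zero, and adding a unit vector increases the width by less than one. Each group therefore has a subset whose width is within one of $\|x\|$. Write $x=\|x\|e$ with $\|e\|=1$, and let $b$ maximize $e^TG_ib$ over this subset. The maximum concentrates around the width. The component of $G_ib$ orthogonal to $e$ is standard normal, because $b$ depends only on $G_i^Te$. Hence
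$$
\|G_ib-x\|\le C_0\sqrt m=W/4
$$
with probability at least $1-e^{-m}$, for a universal $C_0$ that does not depend on $W$. On this event $b\in\mathcal E_{i+1}$. By Markov's inequality, at least half of the groups succeed with probability at least $1-2e^{-m}$. This proves (10) for $C_1$ large.

Take $m=\lfloor c\omega/\log\omega\rfloor$ and $J=\lceil5\log_2m\rceil$, with $c$ so small that $C_1mJ\le\log|\mathcal E|$. Then $\mathcal E_J$ is nonempty with probability at least $1-2Je^{-m}$. By Fubini's theorem, we can fix $T=T_JGT_*$ with the following property. Outside a set of unit vectors of measure $2Je^{-m}$, every $u$ is within $m^{-5}$ of a multiple $b_u$ of an element of $T\mathcal A$. Call such $u$ good.

*Step 3: the hypotheses.* Since $2Je^{-m}<1/m$, some orthonormal basis $u_1,\dots,u_m$ consists of good vectors. For good $u$, set
$$
\Sigma_1=\sum_jb_{u_j}b_{u_j}^T,\qquad\Sigma_0=m\Sigma_1,\qquad\Sigma_u=\Sigma_1+m^2b_ub_u^T,\qquad r=\log m .
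$$
For large $m$, we have $B(\Sigma_0,\Sigma_1)\ge mr/5$ and $B(\Sigma_u,\Sigma_1)\le\frac14\log(1+2m^2)\le r$.

By Pinsker's inequality, the laws with covariances $\Sigma_0$ and $\Sigma_u$ are within $O(m^{-3})$ in total variation of those with covariances $mI$ and $I+m^2uu^T$. Apply (9) with $v=m$ and $\tau=m^2$, and discard the bad directions. The two worst-case errors of any test sum to at least $cm^{-1/2}$, which exceeds $2e^{-r}=2/m$. ∎

Theorems 1 and 2 place the separation factor needed under the worst linear design between $c\omega/\log\omega$ and $K\omega$. For Examples 1 and 2, the upper bound is attained over a wide range of radii. For random fields no special design is needed.

**Theorem 3 (Sharpness of the logarithm).** *Let $N$ be large and $C\log\log N\le r\le N^{1/11}$. Each of the following models contains $\Sigma_0,\Sigma_1$ with $B(\Sigma_0,\Sigma_1)\ge cr\log N$ for which no test satisfies (3) with $\mu_0=\mu_1=0$:*

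*(a) a suitable variance component model with at most $N$ atoms;*

*(b) the model of all scalar stationary fields on $\mathbb Z^2$, observed on the full square $\{-N,\dots,N\}^2$.*

*Proof.* (a) Let $M=\lfloor N/2\rfloor$, and let $s$ be the upper $M^{-1/4}$-quantile of $\mathrm N(0,1)$. For $a\sim\mathrm N(0,I_m)$ and a unit vector $u$,
$$
M^{1/4}\,\mathbb E[aa^T1\{\langle a,u\rangle>s\}]=I+2\tau uu^T,
$$
where $\tau\asymp s^2\asymp\log N$ does not depend on $m$. Take $m=\lfloor r\tau/4\rfloor$, and draw $M$ independent copies of $a$.

Let $E_u$ be the error made by replacing the expectation above with the sample mean. Half-spaces have VC dimension $m+1$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1), with envelope $|a_ia_j|$, gives
$$
\mathbb E\sum_{i,j}\sup_u|(E_u)_{ij}|\le Cm^{5/2}M^{-1/4}<1 .
$$
Fix a sample for which $I-E_u$ is diagonally dominant for all $u$. Such a matrix is a nonnegative combination of the matrices $bb^T$, where $b$ runs over the $m^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. These vectors and the sample form at most $N$ atoms. Their cone contains $I$ and every $I+\tau uu^T$.

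Take $\Sigma_0=2I$ and $\Sigma_1=I$. Then $B(\Sigma_0,\Sigma_1)\ge cr\log N$ and $B(I+\tau uu^T,I)<r$. By (9), the sum of errors is at least $c\tau^{-1/2}e^{-r/2}>2e^{-r}$. This strict inequality persists when the uniform law of $u$ is replaced by a suitable finitely supported law.

(b) We embed this finite example. Denote its atoms by $b_1,\dots,b_N\in\mathbb R^m$, repeating some if necessary. Identify a real linear functional of the field with its Fourier polynomial $h(x,\psi)$, of degree at most $N$ in each variable. Under a spectral measure $F$, its variance is $\int|h|^2dF$.

Let $x_1,\dots,x_N$ be the zeros of $\cos Nx$ in $(0,\pi)$. For $j\le m$, choose a cosine polynomial $f_j$ of degree less than $N$ with $f_j(x_l)=(b_l)_j$ for all $l$. For small $\delta>0$, each $q_j(x)=\cos Nx+\delta f_j(x)$ has $2N$ distinct zeros on the circle.

Put $\psi_j=2\pi j/(2N+1)$ for $|j|\le N$. Let $Z$ consist of the lines $\psi=\psi_j$ with $j=0$ or $|j|>m$, together with the points $(x,\pm\psi_j)$ with $1\le j\le m$ and $q_j(x)=0$. By interpolation, the functionals vanishing on $Z$ are exactly
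$$
h(x,\psi)=\sum_{j=1}^mq_j(x)\{c_j\mathsf D(\psi-\psi_j)+\bar c_j\mathsf D(\psi+\psi_j)\},\qquad c\in\mathbb C^m,
$$
where $\mathsf D$ is the Dirichlet kernel of order $N$. Write this space as $\mathcal I_1\oplus\mathcal I_2$, corresponding to real and imaginary $c$. On it,
$$
h(\pm x_l,\pi)=b_l^T\beta,\qquad\beta_j=2\delta\,\mathsf D(\pi-\psi_j)\operatorname{Re}c_j .
$$
Since $\mathsf D(\pi-\psi_j)\ne0$, the vector $\beta$ is a coordinate system on $\mathcal I_1$.

For $A=\sum_lv_lb_lb_l^T$ with $v_l\ge0$, let $\Gamma_A$ be the stationary covariance with spectral masses $v_l/2$ at $(\pm x_l,\pi)$. It equals $A$ on $\mathcal I_1$ and vanishes on $\mathcal I_2$. Let $\Gamma_Z$ have a symmetric spectral measure with support $Z$, so that its kernel is $\mathcal I_1\oplus\mathcal I_2$. Consider the stationary covariances
$$
\Gamma_A+t^{-1}I+t\,\Gamma_Z .
$$
Rescale $\mathcal I_1$, $\mathcal I_2$ and a complement by $1$, $t^{1/2}$ and $t^{-1/2}$, respectively. As $t\to\infty$, the rescaled matrices converge to $A\oplus A_*$, where $A_*$ is positive definite and does not depend on $A$. Bhattacharyya distances, and total variation distances between finite mixtures, therefore converge to those in (a). A large $t$ proves (b). ∎

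We now derive posterior contraction. Fix a true parameter $\theta_0\in\mathbb R^n\times\mathcal K$, and define the loss
$$
\ell(\theta)=B(\Sigma,\Sigma_0)+\frac{\|\Sigma_0^{-1/2}(\mu-\mu_0)\|^2}{1+\lambda_1(\Sigma,\Sigma_0)} .
$$
When $\Sigma=\sigma^2I$, $\Sigma_0=\sigma_0^2I$ and $\sigma\asymp\sigma_0$, this is of order $\{\|\mu-\mu_0\|^2+n(\sigma-\sigma_0)^2\}/\sigma_0^2$. It thus agrees with the rescaled squared metric of Jeong (2025).

Let $\mathsf N(r,\mathcal E)$ be the least number of balls $\mathcal B(\cdot,r)$ covering $\mathcal E$. For a sieve $\Theta_n\subset\mathbb R^n\times\mathcal K$, write
$$
\Theta_n(r)=\{\theta\in\Theta_n:\ell(\theta)\le2K'\omega r\},
$$
where $K'$ is a sufficiently large universal constant.

**Theorem 4 (Global test).** *If $r\ge1$ and $\mathsf N(r,\Theta_n(r))\le e^{r/2}$, there is a test $\varphi^*$ with*
$$
\mathbb E_{\theta_0}\varphi^*\le e^{-r/2},\qquad\sup_{\theta\in\Theta_n(r):\,\ell(\theta)>K'\omega r}\mathbb E_\theta(1-\varphi^*)\le e^{-r}.
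$$

*Proof.* It suffices to test $\theta_0$, with errors $e^{-r}$, against the points of a single ball $\mathcal B(\theta_1,r)$ that have $\ell(\theta)>K'\omega r$. The maximum of these tests over the cover is then the required $\varphi^*$. If $B(\Sigma_0,\Sigma_1)\ge K\omega r$, use Theorem 1.

Otherwise $B(\Sigma,\Sigma_0)\le C\omega r$ throughout the ball. Normalize so that $\theta_0=(0,I)$. The alternatives then satisfy $\|\mu\|^2\ge(K'-C)\omega r(1+\|\Sigma\|)$. Let $P$ project onto the span of $\mu_1$ and the eigenvectors of $\Sigma_1$ with eigenvalues at least $2$. By (2), its rank is at most $C\omega r$. Rejecting when $\|Py\|>C\sqrt{\omega r}$ gives type I error at most $e^{-r}$.

By (4), $\|(I-P)\mu\|\le2\sqrt{r(\|\Sigma\|+2)}$. The component of $y$ along $P\mu$ has mean $\|P\mu\|$ and variance at most $\|\Sigma\|$. For $K'$ large, it exceeds the threshold with probability at least $1-e^{-r}$. ∎

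**Theorem 5 (Posterior contraction).** *Let $\Pi$ be a prior on $\mathbb R^n\times\mathcal K$, and let $1\le\bar r\le t\le r_0/4$. Suppose that $\mathcal N=\{\theta:\mathrm{KL}(P_{\theta_0},P_\theta)\le\bar r\}$ has positive prior mass, and that a sieve $\Theta_n$ satisfies, for all $r\ge r_0$,*
$$
\mathsf N(r,\Theta_n(r))\le e^{r/2},\qquad\Pi(\Theta_n(r))\le e^{r/2}\,\Pi(\mathcal N),\qquad\Pi(\Theta_n^c)\le e^{-2t}\,\Pi(\mathcal N).
$$
*Then*
$$
\mathbb E_{\theta_0}\Pi\{\ell(\theta)>K'\omega r_0\mid y\}\le2\bar r/t+Ce^{-t}.
$$

*Proof.* We use the shell argument of Ghosal and van der Vaart (2007). For $\theta\in\mathcal N$, we have $\mathbb E_{\theta_0}\log_+(p_{\theta_0}/p_\theta)\le\bar r+1$. By Jensen's and Markov's inequalities,
$$
\int\frac{p_\theta}{p_{\theta_0}}\,d\Pi\ge e^{-t}\,\Pi(\mathcal N)
$$
outside an event of probability $2\bar r/t$. Apply Theorem 4 at each $r_j=2^jr_0$, $j\ge0$, and take the maximum of the tests. By Fubini's theorem, the expected posterior mass is at most
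$$
\frac{2\bar r}{t}+\sum_je^{-r_j/2}+e^t\Big(\sum_je^{-r_j/2}+e^{-2t}\Big)\le\frac{2\bar r}{t}+Ce^{-t}.\qquad∎
$$

## 3. Application

### 3.1. Spatial fields with arbitrary missing data

Fix $d$, and consider any $n$ distinct sites in $\{1,\dots,N\}^d$. Let $\|\cdot\|_2$ denote the $L_2$-norm under the uniform law on $[-\pi,\pi]^d$. For a real even function $\phi\in L_2$, let $\Gamma(\phi)$ be the covariance at these sites of the field with spectral density $\phi^2$. We observe the field in white noise of unknown level:
$$
\mu=0,\qquad\Sigma=\sigma^2\{I+\Gamma(\phi)\}.
$$
The true values $\sigma_0$ and $\phi_0$ are fixed, and $\phi_0$ may be unbounded.

Let $\sigma$ and $\phi$ be a priori independent. Assume that $\log\sigma$ has a fixed, positive and continuous prior density with exponentially decaying tails. The inverse gamma and half-Cauchy priors qualify.

**Corollary 1.** *Let $\epsilon_n\to0$, $\bar\epsilon_n=o(\epsilon_n)$ and $n\bar\epsilon_n^2\ge\log n$. Suppose that, for some constants $c_1,C_1>0$ and sets $\mathcal M_n$,*

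* *$\Pi\{\|\phi-\phi_0\|_2\le\bar\epsilon_n\}\ge e^{-C_1n\bar\epsilon_n^2}$;*
* *$\mathcal M_n$ has an $\epsilon_n$-net in $L_2$ with at most $e^{C_1n\epsilon_n^2}$ points;*
* *$\Pi(\mathcal M_n^c)\le e^{-c_1n\epsilon_n^2}$.*

*Then, for some $M>0$ and uniformly in $N$ and the sites,*
$$
\mathbb E_{\theta_0}\Pi\{n^{-1}B(\Sigma,\Sigma_0)>M\epsilon_n^2\log(2N)\mid y\}\to0 .
$$

*Proof.* Constants may depend on $d$, the prior and the truth. Couple two fields by writing them as moving averages of the same white noise. Their expected squared distance over the sites is $n\|\phi-\phi'\|_2^2$. With $\rho=\sigma_0/\sigma$, joint convexity of the Kullback–Leibler divergence gives
$$
\mathrm{KL}(P_{\theta_0},P_\theta)\le\tfrac n2\{\rho^2-1-\log\rho^2+\|\rho\phi_0-\phi\|_2^2\}.
$$
Hence $\Pi(\mathcal N)\ge e^{-Cn\bar\epsilon_n^2}$ for $\bar r=Cn\bar\epsilon_n^2$.

Apply the same bound at equal noise levels. Together with $B\le\mathrm{KL}/2$ and the triangle inequality for $\sqrt B$, it gives
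$$
B(\Sigma,\Sigma')\le\tfrac n2\{\|\phi-\phi'\|_2^2+\log^2(\sigma/\sigma')\}.
$$
The sieve $\{|\log\sigma|\le n^2,\ \phi\in\mathcal M_n\}$ is therefore covered by $e^{Cn\epsilon_n^2}$ balls of radius $n\epsilon_n^2$. Theorem 5 applies with $t=c_1n\epsilon_n^2/4$ and $r_0$ a large multiple of $n\epsilon_n^2$. Finally, $\omega\le C\log(2N)$ by (8). ∎

These are the usual $L_2$ conditions of the white noise model, with no supremum-norm entropy. For example, take
$$
\phi(\nu)=\sum_{k\in\mathbb Z^d}(1+\|k\|)^{-\beta-d/2}Z_k\cos\langle k,\nu\rangle
$$
with independent standard normal $Z_k$. Suppose that $\phi_0$ lies in the periodic Sobolev space of order $\beta>0$. The standard concentration function bounds for series priors (Ghosal and van der Vaart, 2017, Chapter 11), with Theorem 2.1 of van der Vaart and van Zanten (2008), verify the conditions. They hold with $\bar\epsilon_n\asymp n^{-\beta/(2\beta+d)}$ and any $\epsilon_n\to0$ of larger order. This includes the range $\beta\le d/2$, where the true spectral density may have poles.

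### 3.2. Robust covariance selection

Theorem 1 protects both hypotheses, so it also controls misspecification. The next result follows Birgé's (2006) construction of estimators from tests.

**Corollary 2.** *Let $\mathcal M$ be any countable set of positive definite matrices, with positive weights $\pi$ summing to at most one. There is an estimator $\hat\Sigma$ such that, whenever $y\sim\mathrm N_n(0,\Sigma)$ with $\Sigma\in\mathcal K$,*
$$
\mathbb E\,B(\hat\Sigma,\Sigma)\le C\omega\inf_{A\in\mathcal M}\Big\{B(\Sigma,A)+\log\frac e{\pi(A)}\Big\}.
$$

*Proof.* Put $\Delta(A)=\log\{e/\pi(A)\}$ and $r_{AA'}=B(A,A')/(K\omega)$. For each unordered pair with $r_{AA'}\ge2\{\Delta(A)+\Delta(A')\}$, perform the test of Theorem 1 at radius $r_{AA'}$.

Let $q(A)$ be the supremum of $\Delta(A)$ and of the values $r_{AA'}$ over the tests that $A$ loses. Let $\hat\Sigma$ minimize $q$. A minimizer exists because $\Delta$ has finite sublevel sets.

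Fix $A$ and $x\ge\max\{B(\Sigma,A),\Delta(A)\}$. The probability that $A$ loses some test with $r_{AA'}\ge x$ is at most $\sum_{A'}e^{-x/2-\Delta(A')}\le e^{-x/2}$. Outside this event, $\Delta(\hat\Sigma)\le q(\hat\Sigma)\le q(A)\le x$.

If $r_{A\hat\Sigma}>4x$, then this pair was tested and $\hat\Sigma$ lost, which contradicts $q(\hat\Sigma)\le x$. Thus $B(\hat\Sigma,A)\le4K\omega x$. Integrating over $x$ and using the triangle inequality for $\sqrt B$ completes the proof. ∎

In Example 2 with $p$ and $d$ fixed, the factor is $O(\log(2N))$. The truth may be any stationary Gaussian field whose covariance at the sites is nonsingular. The candidates need not be stationary, so low-rank and sparse-precision approximations are allowed.

## 4. Discussion

For covariance cones generated by rank-one matrices, the index $\omega$ determines the cost of testing Bhattacharyya balls under the worst linear design, up to a factor $\log\omega$. For variance components and for planar stationary fields, the cost is of exact order $\log N$.

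Particular designs and submodels can be easier. Independent coordinates admit the tests of Le Cam and Birgé, and the test of Jeong (2025) has no logarithmic loss. We make no sharpness claim for fully observed univariate time series. Our lower bounds concern tests, and they do not show that every posterior loses the factor $\omega$. The bound for the mean in Theorem 5 weakens when $\lambda_1(\Sigma,\Sigma_0)$ is large. Finally, the tests and the estimator are tools for analysis, and we do not address their computation.
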